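# Tight Mistake Bounds for $k$-SAP Action Models after Planned Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many planning mistakes an agent can avoid by exploring before it receives any problems. The setting is that of Mehta, Tadepalli, and Fern: every transition can be undone, and some set of productions with at most $k$ variables each is adequate for planning. Fix $k\ge3$ and the number of values per variable, and consider domains with $n$ variables, polynomial diameter, and polynomially many actions, $|A|\ge5n$. Without exploration, the optimal mistake bound is $\Theta(|A|n^k)$. For Boolean variables, polynomial exploration lowers it to $\Theta(|A|n^{k-1})$, and $|S|^{1-\varepsilon}$ steps do no better, where $S$ is the state space. For variables with three or more values, the bound remains $\Theta(|A|n^k)$ even after $|S|^{1-\varepsilon}$ steps. The lower bounds hold for randomized learners with unlimited computation. The paper also shows that the published sufficient condition for learning by planned exploration is false as stated.

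## 1 Introduction

An agent that learns its own action model can make its errors in practice or on the problems that its user cares about. One would like to move as many errors as possible into practice. Mehta, Tadepalli, and Fern [4] formalize the two extremes. In *mistake-bounded planning* (MBP), all learning takes place on the user's problems. In *planned exploration* (PLEX), the agent designs its own experiments and must then deliver a model that never fails. Neither framework requires the hypothesis space to contain the true dynamics. It need only contain an *adequate* model, which is a sound partial model that solves every solvable problem.

Their main example is $k$-SAP, the space of sets of productions with at most $k$ variables each. Extending work on STRIPS operators [7], they obtain $O(|A|n^k)$ mistakes in the MBP framework. They also state that adequacy makes $k$-SAP learnable in the PLEX framework, so that exploration would remove every mistake.

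We show that exploration removes far fewer, and we determine the number up to constant factors. The table gives the optimal worst-case mistake bounds under the assumptions in the abstract. The last two columns hold for every exploration budget between a sufficiently large polynomial and $|S|^{1-\varepsilon}$.

| Promise about the transition relation $T$ | No exploration | After exploration, Boolean variables | After exploration, three or more values |
|---|---|---|---|
| $T$ is a (possibly partial) $k$-SAP model | $\Theta(\lvert A\rvert n^k)$ | $\Theta(\lvert A\rvert n^{k-1})$ | $\Theta(\lvert A\rvert n^{k-1})$ |
| Some $k$-SAP model is adequate | $\Theta(\lvert A\rvert n^k)$ | $\Theta(\lvert A\rvert n^{k-1})$ | $\Theta(\lvert A\rvert n^{k})$ |

Zero mistakes are achievable under the stronger promise that $T$ is a $k$-SAP model defined on every state-action pair.

The difference between two and three values has an algebraic cause. Since every transition can be undone, running a correct production backward from a reachable state gives another reachable state. The agent can test this and discard productions that no observation contradicts. The surviving productions are constrained by their postconditions as well as their preconditions. Over Boolean variables, the leading terms of the two corresponding polynomials cancel, which saves a factor of $n$. Over three values, we construct domains in which no method saves more than a constant factor.

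Several earlier results are related. Bshouty et al. [3] ask how far membership queries can reduce mistakes in concept learning, where every instance can be queried and the target lies in the hypothesis space. Wang et al. [8] prove an exponential lower bound for reward-free exploration in deterministic systems with linear optimal value functions, which are easy to learn when rewards are observed [9]. That result does not quantify the mistakes left after exploration. Mordoch et al. [5] give tight sample bounds for safely learning conditional effects from supplied trajectories, without exploration.

Our lower bounds use two familiar devices: a hidden point that queries cannot find [1], and states with exactly $k$ active flags, as in [5]. Our Boolean upper bound uses the triangular criterion for linear independence [2]. To our knowledge, the bounds after exploration, the backward test, and the separation between two and three values are new.

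## 2 Planning Components

A domain has $n$ variables with values in $D=\{0,\dots,d-1\}$, a state space $S=D^n$, actions $A$, and a deterministic transition relation $T\subseteq S\times A\times S$. An action with no transition at $s$ is *inapplicable* there. If it is attempted, the simulator reports this and stays at $s$. The domain is *total* if every action is applicable everywhere. We treat $k$ and $d\ge2$ as constants and assume that $n$ is sufficiently large.

A *production* consists of an action, a precondition, and a postcondition. Both conditions are conjunctions of "variable = value" literals. It represents the transitions that start where the precondition holds, impose the postcondition, and change nothing else. A *$k$-SAP model* is a union of productions that each mention at most $k$ variables. Goals come from Conj, the language of conjunctions of literals. A plan lists actions and predicted states and ends in a goal state. It is *sound* if all its transitions belong to $T$.

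**Definition 2.1.** *A model $M$ is* adequate *if $M\subseteq T$ and every problem solvable in $T$ is solvable in $M$. A domain is* adequate *if it has an adequate $k$-SAP model $M^\*$. It is* exact *if one can take $M^\*=T$.*

**Definition 2.2.** *A domain is* reversible *if every transition can be undone by some sequence of transitions. We write $C$ for the strongly connected component of the simulator's initial state. An adequate domain has* diameter at most $L$ *if $M^\*$ can be chosen to lead from any state of $C$ to any other in at most $L$ steps.*

Reversibility says that the transition graph is a disconnected union of strongly connected components. This is the standing assumption of the PLEX framework [4, Section 5].

## 3 Limits of the Planned Exploration Framework

A PLEX learner must output a model that is adequate within $C$. It may make polynomially many planner calls, and its running time must be polynomial in the domain parameters and the length of the longest plan returned.

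Theorem 6 of [4] asserts that such a learner exists under three conditions on the hypothesis space:

1. It contains an adequate model.
2. It is learnable from over-general queries.
3. It permits efficient experiment design. That is, the states where a hypothesis is nondeterministic can be efficiently covered by goals, and an action with two predicted outcomes can be found at each of them.

By Lemma 6.1 of [4], the second condition holds for $\mathrm{Power}(\mathcal U)$, the space of all unions from a polynomial-sized, efficiently computable basis $\mathcal U$ of deterministic models.

**Theorem 1.** *There is a space $\mathrm{Power}(\mathcal U)$ that meets all three conditions for Conj on a family of strongly connected Boolean domains, but is not learnable in the PLEX framework.*

*Proof.* The variables are $y_1,\dots,y_{n-1}$ and $z$. For each $i$, the basis contains the model "action $f_i$ flips $y_i$ when $z=0$". For each $i$ and $j,b\in\{0,1\}$, it contains the model $u_{j,i,b}$: "action $a_j$ flips $z$ when $y_i=b$". Every union of these is deterministic, so the empty cover suffices for experiment design. A shortest plan in any such union flips each $y_i$ at most once and $z$ at most twice. With a planner that returns shortest plans, a PLEX learner therefore takes only $Q=\mathrm{poly}(n)$ steps.

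Choose $p\in\{0,1\}^{n-1}$ and $j\in\{0,1\}$ uniformly. Let $T$ be the union of the entire basis except the models $u_{j,i,p_i}$, $1\le i<n$. Then $a_{1-j}$ always flips $z$, and $a_j$ does so unless $y=p$. The domain is strongly connected and $T\in\mathrm{Power}(\mathcal U)$.

An adequate model must contain $((p,0),a_{1-j},(p,1))$ and must omit $((p,0),a_j,(p,1))$. Until the learner acts at a state with $y=p$, its observations are independent of $(p,j)$. Its probability of success is therefore at most $1/2+Q\,2^{1-n}$. $\square$

The same proof applies if inapplicable actions are replaced by self-loops, which makes the domain total. The argument in [4] stops when the hypothesis is deterministic on the reachable states, but such a hypothesis need not be sound. Soundness does follow when the target is $T$ itself and $T$ is total.

## 4 Explore-Then-Plan Framework

Since exploration cannot always remove all mistakes, we count the ones that remain. The following framework places an exploration phase in front of the MBP schema of [4].

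**Definition 4.1.** *A learner with* budget $Q$ *first takes at most $Q$ simulator steps at no cost. It then receives a sequence of problems $(s,g)$ with $s\in C$. For each, it outputs a plan or signals failure. A plan is executed from $s$ up to and including its first wrong prediction, and the learner observes the execution. A* mistake *is an unsound plan, or a failure signal on a solvable problem.*

The *optimal mistake bound* for a class of domains is the least worst-case expected number of mistakes of a randomized learner.

**Theorem 2.** *Fix $k\ge3$, $d\ge2$, and $0<\varepsilon<1$. Let $|A|\ge5n$ and $L\ge2dn$ be polynomially bounded in $n$, and consider reversible domains of diameter at most $L$. For $Q=0$, the optimal mistake bound is $\Theta(|A|n^k)$ for both exact and adequate domains. There is a constant $c=c(k,d)$ such that, whenever*
$$c\,|A|\,n^{2k}L\;\le\;Q\;\le\;d^{(1-\varepsilon)n},$$
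*the optimal mistake bound is*

- *$0$ for total exact domains;*
- *$\Theta(|A|n^{k-1})$ for exact domains;*
- *$\Theta(|A|n^{k-1})$ for adequate domains with $d=2$;*
- *$\Theta(|A|n^{k})$ for adequate domains with $d\ge3$.*

*The bounds for adequate domains are unchanged if the domains are required to be total.*

The upper bounds are proved in Theorem 3, and the lower bounds in Theorems 4 and 5.

## 5 Exploration with Backward Tests

It is convenient to work with productions that specify all their variables on both sides.

**Definition 5.1.** *A* rule *$u$ is a production whose precondition $\mathrm{pre}(u)$ and postcondition $\mathrm{post}(u)$ assign values to the same set $W(u)$ of exactly $k$ variables. The set on which they differ is $\Delta(u)$. The rule is* idle *if $\Delta(u)=\varnothing$ and* sound *if $u\subseteq T$.*

There are $|A|\binom nk d^{2k}$ rules. Every transition $(s,a,s')$ of $M^*$ belongs to a sound rule. To see this, extend the variables of its production to a set of size $k$, and copy their values from $s$ and $s'$.

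The learner maintains a set $K$ of rules and uses two subroutines.

- STEP$(a)$ executes $a$. It removes from $K$ every rule for $a$ whose precondition held and whose prediction was wrong.
- REACH$(g)$ asks the planner for a plan in $K$ from the current state to $g$, and returns false if there is none. Otherwise it executes the plan using STEP, replans after any wrong prediction, and returns true on completing a plan.

---

**Algorithm 1** EXPLORATION WITH BACKWARD TESTS

1: $K\leftarrow$ all rules
2: **for** each action $a$ and each ordered pair $(u,v)$ of rules for $a$, including $u=v$ **do**
3: &emsp; **if** REACH$(\mathrm{pre}(u)\wedge\mathrm{pre}(v))$ **then**
4: &emsp;&emsp; STEP$(a)$
5: &emsp; **else if** $u=v$ **then**
6: &emsp;&emsp; remove $v$ from $K$
7: &emsp; **else if** $\Delta(v)\cap W(u)=\varnothing$ **and** REACH$(\mathrm{pre}(u)\wedge\mathrm{post}(v))$ **then**
8: &emsp;&emsp; remove $v$ from $K$ &emsp; // Backward test
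9: **return** $K$

---

Lines 3 and 4 perform the pairwise experiments of [4]. Line 8 removes a rule because its correctness would contradict reversibility.

**Lemma 5.1.** *In a reversible adequate domain, with a sound and complete planner, the set $K$ returned by Algorithm 1 has the following properties.*

1. *It contains every sound rule whose precondition holds somewhere in $C$.*
2. *It is deterministic on $C$.*
3. *Each of its rules contains a transition of $T$.*
4. *If $u,v\in K$ have the same action, $v$ is not idle, and $\Delta(v)\cap W(u)=\varnothing$, then no state of $C$ satisfies $\mathrm{pre}(u)\wedge\mathrm{post}(v)$.*

*Proof.* We show that property 1 is an invariant. While it holds, $K$ contains all transitions of $M^*$ within $C$. The simulator never leaves $C$, and every failed execution removes a rule. Hence REACH$(g)$ terminates, and it returns true exactly when some state of $C$ satisfies $g$.

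STEP removes only unsound rules. Line 6 removes only rules whose preconditions hold nowhere in $C$. Suppose that line 8 removes a sound rule $v$, and let $s\in C$ satisfy $\mathrm{pre}(u)\wedge\mathrm{post}(v)$. Obtain $s^-$ from $s$ by resetting $\Delta(v)$ to the values in $\mathrm{pre}(v)$. Soundness gives $(s^-,a,s)\in T$, so reversibility gives $s^-\in C$. Since $\Delta(v)$ is disjoint from $W(u)$, the state $s^-$ satisfies $\mathrm{pre}(u)\wedge\mathrm{pre}(v)$. This contradicts the failure of REACH on line 3, and proves property 1.

If two rules predict different successors at one state that satisfies both preconditions, they do so at every such state. If such a state lies in $C$, line 4 removes at least one of the two rules. This proves property 2.

A rule that survives the iteration $u=v$ made a correct prediction on line 4. This proves property 3.

Finally, suppose that a pair $(u,v)$ violates property 4. If line 3 succeeded for this pair, then $u$ and $v$ disagreed, because $v$ changes a variable that $u$ leaves alone. Line 4 then removed one of them. If line 3 failed, then line 7 succeeded and $v$ was removed. Both cases contradict $u,v\in K$. $\square$

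After exploring, the learner answers each problem by planning in $K$ and deleting self-loops from the plan. When a prediction fails, it removes the rules refuted by that step.

**Theorem 3.** *Consider a reversible adequate domain and a sound and complete planner. Algorithm 1 makes $O(|A|n^{2k})$ planner calls, with goals of at most $2k$ literals. Given a diameter bound $L$ and a shortest-plan planner, it can be run in $O(|A|n^{2k}L)$ simulator steps. The number of subsequent mistakes is at most*

1. *$|A|\binom nk d^{2k}$ in general, even if exploration is skipped;*
2. *$0$ if the domain is total and exact;*
3. *$|A|\binom{n-1}{k-1}d^{3k}$ if the domain is exact;*
4. *$2^k|A|\sum_{i<k}\binom ni$ if $d=2$.*

*Proof.* There are $O(|A|n^{2k})$ calls to REACH. Within each, every planner call except the last leads to the removal of a rule. Given $L$ and a shortest-plan planner, any plan longer than $L$ can be treated as a failure without affecting the correctness of REACH. This gives the bounds on exploration.

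Property 1 of Lemma 5.1 continues to hold after exploration, so the learner never signals failure on a solvable problem. Every mistake therefore removes a rule that is not idle. The same is true if the learner starts with all rules, which proves (1).

In a total exact domain, $K$ contains $T$ on $C$ and is deterministic there. It therefore equals $T$ on $C$, which proves (2).

For (3), fix an action. Two sound rules for it with different sets $\Delta$ have disjoint preconditions, because $T$ is deterministic. Each precondition holds on a $d^{-k}$ fraction of $S$, so at most $d^k$ sets $\Delta$ occur among its sound rules. In an exact domain, every transition belongs to a sound rule. By property 3, each rule of $K$ for this action has one of these sets as its $\Delta$. At most $\binom{n-1}{k-1}d^{2k}$ rules for the action have a given nonempty $\Delta$, which proves (3).

For (4), fix an action and list the mistakes made on it in order. Let mistake $i$ occur at $s_i\in C$, and let $u_i$ be a rule that supplied the wrong prediction, for $1\le i\le m$. By property 2, all rules for this action that are triggered at $s_i$ make the same prediction, so all of them are removed. Thus
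$$s_i\models\mathrm{pre}(u_i),\qquad s_i\not\models\mathrm{pre}(u_j)\quad\text{for } j>i.$$

A uniformly random state satisfies each precondition with probability $2^{-k}$. Hence some state $\sigma\in S$ satisfies $\mathrm{pre}(u_j)$ for all $j$ in a set $J$ of size at least $2^{-k}m$.

We claim that $s_i\not\models\mathrm{post}(u_j)$ whenever $i<j$ both lie in $J$. Otherwise $s_i$ differs from $\sigma$ on every variable of $\Delta(u_j)$. It agrees with $\sigma$ on $W(u_i)$, because both satisfy $\mathrm{pre}(u_i)$. So $\Delta(u_j)\cap W(u_i)=\varnothing$, and $s_i$ violates property 4.

For $j\in J$, define the function
$$f_j=\mathbf 1[\mathrm{pre}(u_j)]+\mathbf 1[\mathrm{post}(u_j)]$$
over $\mathbb F_2$. Each indicator is a product of one factor $x$ or $1+x$ for each $x\in W(u_j)$. The two monomials of degree $k$ cancel, so $f_j$ has degree at most $k-1$.

Since $u_i$ is not idle, $f_i(s_i)=1$. We have also shown that $f_j(s_i)=0$ for $i<j$ in $J$. The functions $f_j$ are therefore linearly independent: a nonempty sum of them equals $1$ at the state with the least index in the sum. Multilinear polynomials of degree less than $k$ form a space of dimension $\sum_{i<k}\binom ni$, so $2^{-k}m\le\sum_{i<k}\binom ni$. Summing over actions proves (4). $\square$

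## 6 A Domain Family for Lower Bounds

Our domains have *public* actions, whose behavior may be revealed to the learner, and *gate* actions, whose behavior depends on a secret. There are at most $2n+1$ public actions. As $|A|\ge5n$, at least half of the actions are gates.

Each domain also has a spare bit $\delta$ that a public action flips. This lets us make the domain total by *padding*. For every inapplicable pair $(s,a)$ with $s\in C$, an independent fair coin, tossed once in advance, decides whether $a$ flips $\delta$ or does nothing. Inapplicable pairs outside $C$ become self-loops. Every new transition is a loop or joins two states of $C$. Padding therefore preserves reversibility, adequacy, and the diameter bound.

**Lemma 6.1.** *Suppose that, given all the learner has seen, a secret $c^\*$ is uniform among $N$ candidates. Some state-action pairs in $C$, none of them executed so far, are each labeled as a* try *of one candidate. A solvable problem is posed $N$ times. Neither the labels nor the problem depend on $c^\*$. Assume that*

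1. *every sound plan for the problem contains a try of $c^\*$;*
2. *until $c^\*$ is tried, tries of other candidates are inapplicable, and the outcomes of all remaining steps do not depend on $c^\*$.*

*Then the expected number of mistakes is at least $(N-1)/4$. This also holds after padding, provided that condition 1 still holds.*

*Proof.* Consider a reference run in which every try behaves as a try of a wrong candidate. List the candidates in the order in which they are first tried, and append those never tried. Mark a position if its candidate was never tried or its first try was mispredicted. Without padding, every position is marked. With padding, a first try reveals a fresh coin, so each position is marked with probability at least $1/2$.

The real run agrees with the reference run until $c^*$ is first tried. If no round succeeds, there are $N$ mistakes. Otherwise $c^*$ is tried, and each marked position before it has ended a separate round with a mistake. In both cases, the number of mistakes is at least the number of marked positions before $c^*$. The position of $c^*$ is uniform and independent of the marks, so the expectation is at least $(N-1)/4$. $\square$

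### 6.1 Lock Domains

A lock domain has a *key* $y\in D^t$, the bit $\delta$, and $r$ *tracks*. Track $j$ has cells $x_{j,1},\dots,x_{j,q}$, where $q=\lfloor(n-t-2)/(k+1)\rfloor$. In the states of $C$, each track has exactly one nonzero cell, called its *token*. Unused variables remain $0$. There are two ways to store the lock.

- **Type I** ($d\ge2$, $r=k-1$). All tokens have value $1$. A separate variable $z$ is $0$ when the lock is open and $1$ when it is closed.
- **Type II** ($d\ge3$, $r=k$). The first token has value $1$ when the lock is open and $2$ when it is closed. The other tokens have value $1$.

The public actions are the following, and each is a set of productions with at most two variables.

- For each track $j$ and each $i>1$, exchange the values of $x_{j,1}$ and $x_{j,i}$.
- For each $i\le t$, add $1$ modulo $d$ to $y_i$. This requires $z=0$ in Type I and $x_{1,1}=1$ in Type II.
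- Exchange the values $0$ and $1$ of $\delta$.

In particular, the key cannot change while the lock is closed.

A *candidate* is a pair $(a,w)$ of a gate action and token positions $w\in\{1,\dots,q\}^r$. There are $N\ge|A|q^r/2$ candidates. Given a secret $c^*=(a,w)$, let $M_{c^*}$ consist of the public productions and two secret productions for $a$.

- In Type I, they exchange the values $0$ and $1$ of $z$ when $x_{j,w_j}=1$ for all $j$.
- In Type II, they exchange the values $1$ and $2$ of $x_{1,w_1}$ when $x_{j,w_j}=1$ for all $j\ge2$.

The secret productions mention $k$ variables in both types. Type II fits an extra track because one variable serves as both a token and the lock.

The set $C$ consists of all combinations of key, token positions, lock status, and $\delta\in\{0,1\}$. The initial state is a fixed member of it. To move between two states of $C$ in $M_{c^*}$, open the lock, set the key, close the lock if required, and place the tokens and $\delta$. This takes at most $(d-1)t+O(k)\le2dn$ steps.

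**Theorem 4.** *Fix $k\ge2$ and $0<\varepsilon<1$, and let $|A|\ge5n$ and $Q\le d^{(1-\varepsilon)n}$. On reversible domains of diameter at most $2dn$, with solvable problems and single-literal goals, every randomized learner has a worst-case expected number of mistakes that is*

1. *$\Omega(|A|n^{k-1})$ on exact domains, for every $d\ge2$;*
2. *$\Omega(|A|n^k)$ on adequate domains, for every $d\ge3$.*

*Both bounds also hold on total adequate domains. In each case, there is a domain on which the learner's probability of outputting a model adequate within $C$ after exploration is $o(1)$.*

*Proof.* Let $t=\lceil(1-\varepsilon/2)n\rceil$, so that $q=\Omega(n)$. Choose $c^*$ and a key $p\in D^t$ independently and uniformly. We extend $M_{c^*}$ to a relation $T$ in which, within $C$, every gate toggles the lock whenever $y\ne p$.

In Type I, for every gate $a$, index $i$, and value $b\ne p_i$, add the two productions by which $a$ exchanges the values $0$ and $1$ of $z$ when $y_i=b$. All gate productions have the same effect, so $T$ is deterministic. It is a $k$-SAP model, so the domain is exact.

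In Type II, add the transition that toggles the lock for every gate and every state of $C$ with $y\ne p$. These transitions join states of $C$, so $M_{c^*}$ is adequate.

In both types, every transition can be undone by repeating its action. The domains are therefore reversible.

Couple the exploration phase to a run in which all gates toggle the lock at every key. That run is independent of $(p,c^*)$, and the two runs agree until the learner acts at a state with $y=p$. This happens with probability at most $Qd^{-t}=o(1)$. Condition on its not happening, on $p$, and on the learner's observations. Then $c^*$ is still uniform.

Now pose the following problem $N$ times. The start state has $y=p$, a closed lock, and every token in its first cell. The goal is $z=0$ in Type I and $x_{1,1}=1$ in Type II. Label the use of gate $a$ at key $p$, with tokens at $w$, as a try of $(a,w)$.

The key is frozen until the lock opens, and only a try of $c^*$ opens it at key $p$. This remains true after padding. Lemma 6.1 gives at least $(1-o(1))(N-1)/4$ expected mistakes. Here $N=\Omega(|A|n^{k-1})$ in Type I and $N=\Omega(|A|n^k)$ in Type II.

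Finally, a model that is adequate within $C$ must open the lock at key $p$ by a try of $c^*$ and by no other try. Given $p$, a model can thus be adequate for at most one secret. The probability of outputting one is at most $Qd^{-t}+1/N=o(1)$. $\square$

Lemma 6.5 of [4] states that $k$-SAP is PLEX-learnable whenever it is adequate. By Theorem 4, for $k\ge2$ this takes exponentially many steps, even at linear diameter. A learner could meet the PLEX time bound only by inflating it with exponentially long plans.

### 6.2 Learning without Exploration

We next show that the factor of $n$ saved in Theorem 3 cannot be saved without exploring.

**Theorem 5.** *Let $k\ge3$, $d\ge2$, $|A|\ge5n$, and $Q=0$. Every randomized learner makes $\Omega(|A|n^k)$ expected mistakes on some reversible exact domain of diameter at most $2dn$. The same holds for total adequate domains.*

*Proof.* For $d\ge3$, use Type II with $t=0$ and $T=M_{c^*}$, and apply Lemma 6.1 as above.

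For $d=2$, let $q=\lfloor(n-2)/(2k+1)\rfloor$. Use variables $x_{j,i}$, $h_{j,i}$, and $e_i$ for $j\le k$ and $i\le q$, together with $\gamma$ and $\delta$. Let $\Phi$ consist of the following clauses, wherever the indices are in range:
$$x_{j,i}\Rightarrow h_{j,i},\qquad h_{j,i}\Rightarrow h_{j,i+1},\qquad h_{j,i}\Rightarrow\neg x_{j,i+1},\qquad e_i\Rightarrow x_{1,i}.$$
The first three families are the sequential encoding [6] of the constraint that at most one $x_{j,i}$ is true for each $j$. There are three kinds of public action.

- A *careful flip* of a variable other than $\gamma$ is applicable if all clauses containing that variable hold after the flip. Each literal occurs in at most two clauses, so its productions mention at most three variables.
- A *free flip* of any variable is applicable when $\gamma=1$.
- One action sets $\gamma=1$ when $e_i=1$ and $x_{1,i}=0$ for some $i$.

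The secret $(a,w)$, with $w\in\{1,\dots,q\}^k$, adds one production: $a$ clears $x_{1,w_1}$ when $x_{j,w_j}=1$ for all $j$. Let $T$ be the union of all these productions.

Every state leads to the all-zero state. Clear $\gamma$, then the $e$ variables, the $x$ variables, the $h$ variables from left to right, and the rest. Conversely, from the all-zero state, set $h_{j,q},\dots,h_{j,w_j}$ and then $x_{j,w_j}$ for every $j$. Set $e_{w_1}$, apply the secret production, and set $\gamma$. Free flips now lead to any state. So $S$ is strongly connected, with diameter at most $4n$.

Pose the problem of reaching $\gamma=1$ from the all-zero state. Until the secret production fires, $\Phi$ holds and $\gamma=0$. At such a state, a gate step tries at most one candidate, and it is inapplicable if it tries none. Lemma 6.1 applies with $N\ge|A|q^k/2$. $\square$

### 6.3 Two Variations

The proof of Lemma 5.1 uses the fact that no transition enters $C$ from outside. The agent can never observe such a transition, yet the Boolean bound depends on their absence.

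**Theorem 6.** *Let $d=2$, $k\ge4$, $|A|\ge5n$, and $Q\le2^{(1-\varepsilon)n}$ for fixed $0<\varepsilon<1$. If reversibility is weakened to the requirement that no transition leaves $C$, then adequate domains force $\Omega(|A|n^k)$ expected mistakes.*

*Proof.* Take Type II and encode each cell of the first track by two bits: $00$ for empty, $01$ for open, and $11$ for closed. The public productions now mention at most four variables. Add a public action that changes the first cell from $01$ to $11$.

Replace the two secret productions by one. It clears the first bit of cell $(1,w_1)$ when that bit is set and $x_{j,w_j}=1$ for all $j\ge2$. This production mentions $k$ variables. The set $C$ is still closed and strongly connected under $M_{c^*}$.

Let $T$ also allow every gate to open a closed lock at states of $C$ with $y\ne p$. Then $M_{c^*}$ is adequate. The argument for the mistake bound in Theorem 4 applies, with tries being gate steps at key $p$ while the lock is closed. $\square$

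A deterministic learner also gains nothing in adequate domains by saving its budget for later.

**Theorem 7.** *Under the assumptions of Theorem 2, the bounds for adequate domains after exploration remain tight for deterministic learners that may spend their $Q$ steps at any time between problems.*

*Proof.* Only the lower bounds need proof. Use Type I for $d=2$ and Type II for $d\ge3$, with $t$ as in Theorem 4. Then $Q+N<d^t$.

An adversary fills in a table that records whether each candidate toggles the lock or is inapplicable at each key. When an exploration step uses an undefined entry, the adversary declares that it toggles. For each problem, the adversary picks a key with no defined entries and asks the learner to open the lock at that key.

A failure signal is a mistake, as is a plan that errs before its first gate step. Any other plan takes its first gate step at the chosen key, and the adversary declares that step inapplicable. Each round is thus a mistake and rules out at most one candidate.

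After $N-1$ rounds, some candidate $c^*$ has never failed. Declare that all undefined entries toggle, and let $T$ consist of $M_{c^*}$ and the toggles within $C$ given by the table. This domain is reversible, has $M_{c^*}$ as an adequate model, has diameter at most $2dn$, and agrees with every answer given. $\square$

## 7 Conclusion

The paper gives tight bounds on the value of planned exploration for $k$-SAP in reversible domains, for fixed $k\ge3$ and $d$, at least $5n$ actions, and polynomial diameter. Exploration removes all mistakes when the productions describe every state-action pair exactly. It saves a factor of $n$ when they describe a partial transition function exactly, or when they are adequate and the variables are Boolean. When they are only adequate and the variables have three or more values, even $|S|^{1-\varepsilon}$ steps save at most a constant factor in the worst case. In that case the MBP bound of [4] already has the optimal dependence on $n$ and $|A|$.

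Two questions remain. Theorem 7 does not cover learners that both randomize and explore between problems. Our upper and lower bounds also differ in their dependence on $k$ and $d$, which matters when these grow with $n$.
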